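# What Unlabelled Data Are Worth in Regression: Minimax Theory for Convex Classes under Unknown Design

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider estimating a linear functional of a regression function, such as its value at a point, from $n$ labelled and $k$ unlabelled observations. The regression function lies in an arbitrary bounded, convex and symmetric class. The covariate distribution is unknown, is bounded below by a reference distribution, and is not linked to the regression function. We show that one quantity governs the minimax risk under Gauss–Markov errors of variance $\sigma^2$: the modulus of continuity of the functional at level $\sigma/\sqrt n$, computed in the empirical norm of $n+k$ covariates. The upper and lower bounds agree up to factors $\exp\{C\sqrt{\log(n+k)}\}$ in the risk and the number of covariates. To this accuracy, labels matter only through their total precision, and conditioning on the pooled covariates loses nothing. Under independent normal errors, we prove the same for all estimators when $k\ge n^2$, and for estimators of bounded polynomial degree in the responses for every $k$. The same modulus gives the length of the shortest confidence intervals valid for every design, up to a polylogarithmic factor in the number of covariates.

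**Keywords:** confidence interval; convex class; minimax risk; modulus of continuity; semi-supervised learning.

## 1 Introduction

Semi-supervised learning (SSL) is attractive because covariates are often much cheaper than responses. Its basic theoretical question is how much a given number of unlabelled points can improve on the best supervised procedure. Most positive answers in nonparametric regression link the regression function to the covariate distribution (Wasserman and Lafferty, 2007; Singh et al., 2008). Göpfert et al. (2019) and Dughmi and Pour (2026) study what can be said without such a link in classification.

Our starting point is the work of Wang and Lee, who assume no link. They mix a Nadaraya–Watson estimator with a second one fitted to pseudo-labels, and obtain a rate that improves with $k$ until it saturates. They also examine the resulting confidence intervals. Since they compare two particular estimators, their work leaves open what unlabelled data contribute to the *best* estimator or interval.

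For a fixed design there is a general theory. Over a convex class, the minimax risk for a linear functional and the length of the best interval are both given by a modulus of continuity (Donoho and Liu, 1991; Donoho, 1994; Armstrong and Kolesár, 2018). One may apply this theory conditionally on random covariates, but its lower bounds then cease to apply. The least favourable function depends on the realised covariates, whereas the true function is fixed before they are drawn. The difference is real: when the design distribution is known, conditioning can be inadmissible (Brown, 1990) and can even destroy consistency (Robins and Ritov, 1997). Unlabelled data give partial knowledge of the design, so SSL falls in this gap.

Existing results cover parts of it. Hirshberg and Wager (2021) show that augmented minimax weights are efficient under Donsker conditions, and Pathak et al. (2024) treat ellipsoids under a given design law. Structure-agnostic bounds (Jin and Syrgkanis, 2025) concern neighbourhoods of pilot estimates. Other lower bounds for unknown designs are built separately for each functional and smoothness class (Robins et al., 2009; Kennedy et al., 2024; Hou and Li, 2026). The closest in method is the variance bound of Aronow and Lopatto (2026), who also match moments to order $\sqrt{\log n}$. Such constructions use local perturbations, which a general class need not contain.

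We prove a characterisation for every bounded convex symmetric class and every bounded linear functional. Let $\Omega_\tau(M)$ be the root mean square of the modulus at level $\tau$ on $M$ random covariates. With $N=n+k$, $\tau=\sigma/\sqrt n$ and $\ell=\exp(C\sqrt{\log N})$, the minimax root mean squared error (RMSE) $R$ satisfies
$$\ell^{-1}\,\Omega_\tau(\ell N)\ \le\ R\ \le\ C'\,\Omega_\tau(cN).$$
No smoothness, entropy or Donsker condition is needed. The lower bound is the main contribution, and to our knowledge it is new even for $k=0$.

Its proof builds a design with a hidden set of atoms, and a regression function that depends only on those atoms. The function gives the functional a large value, yet it is nearly centred at every observed covariate, including those drawn after it was chosen. We obtain it by inverting a thinning operation with a signed mixture.

Section 2 gives the estimator, the lower bounds and the result on confidence intervals. Section 3 applies them to Hölder classes. The constructions are in the Appendix.

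## 2 Methodology

Throughout, $c$ and $C$ denote positive absolute constants unless stated otherwise, $|\cdot|$ is the Euclidean norm, and TV is total variation distance. Non-integer sample sizes are rounded up.

### 2.1 Pooled modulus

We observe
$$y_i=m(x_i)+\epsilon_i,\qquad i=1,\dots,n,$$
and unlabelled points $u_1,\dots,u_k$. Let $N=n+k\ge2$. The pooled covariates
$$\mathbf Z=(z_1,\dots,z_N)=(x_1,\dots,x_n,u_1,\dots,u_k)$$
are independent draws from a distribution $P$ on a standard Borel space $\mathcal X$. The target is $Lm$. Our assumptions are as follows.

**(A1)** $m\in\mathcal F$, a convex set of measurable functions from $\mathcal X$ to $[-1,1]$ with $\mathcal F=-\mathcal F$. The functional $L$ is linear, with $\sup_{\mathcal F}Lf=1$. The set $\mathcal F$ is separable and complete under the norm $\|f\|_\infty+|Lf|$.

**(A2)** $P\ge\eta P_0$, for a given distribution $P_0$ and a given $\eta\in(0,1/4]$.

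**(A3)** $\mathbf E(\epsilon\mid\mathbf Z)=0$ and $\mathbf{Cov}(\epsilon\mid\mathbf Z)=\sigma^2I$, where $1\le\sigma\le\sqrt n$.

The last part of (A1) serves only to make selections measurable and to keep averages inside $\mathcal F$. Condition (A2) is the usual lower bound on the design density, with no upper bound or smoothness. Condition (A3) is the Gauss–Markov assumption. Define
$$R^2=\inf_T\ \sup\ \mathbf E(T-Lm)^2,$$
where the infimum is over all estimators and the supremum is over all $m$, $P$ and error laws satisfying (A1)–(A3).

Put $\tau=\sigma/\sqrt n$. For $z\in\mathcal X^M$, let $\|f\|_z^2=M^{-1}\sum_if(z_i)^2$ and
$$\omega(z)=\sup\{Lf:\ f\in\mathcal F,\ \|f\|_z\le\tau\}.$$
Rescaling $f$ shows that $\tau\le\omega(z)\le1$ and
$$|Lf|\le\omega(z)\max\{1,\|f\|_z/\tau\},\qquad f\in\mathcal F.\tag{1}$$
For $z\sim P_0^M$, define
$$\Omega_\tau(M)=\{\mathbf E\,\omega(z)^2\}^{1/2},\qquad \mu_M=\inf\{t:\mathbf P(\omega(z)\le t)\ge0.01\}.$$

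**Lemma 1.** *If $M'\ge M$, then $\Omega_\tau(M')\le\sqrt3\,\Omega_\tau(M)$. If $M'\ge10^3M\log N$, then $\Omega_\tau(M')\le25\mu_M$.*

**Proof.** Take $K=\lfloor M'/M\rfloor$ disjoint blocks of $M$ points from $z\in\mathcal X^{M'}$, with moduli $\omega_1,\dots,\omega_K$. If $\|f\|_z\le\tau$, the squared block norms of $f$ sum to at most $2K\tau^2$. Applying (1) to each block gives
$$\omega(z)^2\sum_j\omega_j^{-2}\le3K.$$
The first claim follows because the harmonic mean is at most the arithmetic mean.

For the second, Chernoff's bound shows that at least $K/200$ blocks have $\omega_j\le\mu_M$, except with probability $e^{-K/800}\le1/N\le\mu_M^2$. Hence $\mathbf E\,\omega(z)^2\le601\mu_M^2$. ∎

### 2.2 Semi-supervised estimator

We compute Donoho's minimax weights as though every pooled point had a label of variance $N\tau^2$. We then apply the Horvitz–Thompson (1952) correction for the missing labels. Let
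$$b(w)=\sup_{f\in\mathcal F}\Big|Lf-\sum_{i=1}^Nw_if(z_i)\Big|,$$
let $w$ minimise $b(w)^2+N\tau^2|w|^2$, and set
$$\hat L=\frac Nn\sum_{i=1}^nw_iy_i.$$
The minimiser is unique, so it is measurable and permutes with the covariates. The estimator uses neither $P_0$ nor $\eta$.

**Lemma 2.** *Assume (A1) and (A3). For every $P$, the mean squared error of $\hat L$ given the unordered pooled covariates is at most $2\omega(\mathbf Z)^2$. Under (A2),*
$$\mathbf E\,\omega(\mathbf Z)^2\le(10/\eta)\,\Omega_\tau(\eta N/2)^2.$$

**Proof.** Apply the minimax theorem on the closure of $\{(Lf,f(z_1),\dots,f(z_N)):f\in\mathcal F\}$. This set is compact and convex, and (1) extends to it. We get
$$\inf_w\{b(w)+\tau\sqrt N|w|\}=\sup_f\inf_w\Big\{Lf-\sum_iw_if(z_i)+\tau\sqrt N|w|\Big\}=\omega(\mathbf Z).$$
Our weights therefore satisfy $b(w)^2+N\tau^2|w|^2\le\omega(\mathbf Z)^2$.

Given the unordered pool, the labelled points form a simple random sample from it. The bias is thus at most $b(w)$. The variance from sampling is at most $(N/n)|w|^2\le N\tau^2|w|^2$, and the variance from the errors is $N\tau^2|w|^2$. This proves the first claim.

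Under (A2), each covariate comes from $P_0$ with probability $\eta$. At least $\eta N/2$ of them do so, except with probability $e^{-\eta N/8}\le8\tau^2/\eta$. In that case (1) bounds $\omega(\mathbf Z)^2$ by $2/\eta$ times the squared modulus of the first $\lceil\eta N/2\rceil$ such points. Since $\Omega_\tau\ge\tau$, the second claim follows. ∎

### 2.3 Minimax risk

The lower bound rests on two constructions, proved in Appendices B and C. The first gives a design satisfying (A2) whose sample looks as if it came from finitely many sites. A random half of the sites is available for choosing $m$, and the observer cannot tell which half.

**Lemma 3.** *There are integers $D\le C\log N$ and $S_0\le CN\log^2N$, and three independent random objects:*

- *a sequence $\zeta=(\zeta_j)$ of independent sites with law $P_0$;*
- *a sequence $\xi=(\xi_j)$ of independent fair signs;*
- *a list of integers $\mathcal I=(S,j(1),\dots,j(N))$,*

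*with the following properties. Put $\mathbf Z=(\zeta_{j(1)},\dots,\zeta_{j(N)})$, and let $A$ be the multiset $\{\zeta_j:j\le S,\ \xi_j=1\}$.*

*(a) Let $G_0$ be the event that $j(i)\le S\le S_0$ for all $i$ and no index occurs more than $D$ times among the $j(i)$. Then $\mathbf P(G_0)\ge0.99$.*

*(b) There are a random distribution $P$ and a sample $\mathbf Z'$, with law $P^N$ given $(P,A)$, such that $\mathbf P(P\ge P_0/4)\ge0.99$ and the laws of $(A,\mathbf Z)$ and $(A,\mathbf Z')$ are within $0.01$ in TV.*

*(c) There are a random distribution $Q$ and a sample $\mathbf Z''$, with law $Q^N$ given $(Q,\zeta)$, such that $\mathbf P(\mathbf Z''\ne\mathbf Z)\le0.01$.*

The second construction gives a function that depends on half of the sites and is nearly centred at all of them.

**Lemma 4.** *Let $J\ge1$ and $M\ge400S_0n^{1/J}$ be integers. There is a function $v\in6^J\mathcal F$, determined by $A$, with the following properties conditionally on any $\mathcal I$ for which $G_0$ holds.*

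*(a) $Lv\ge\mu_M/4$ with probability at least $0.99$.*

*(b) For $j\le S$, we have $v(\zeta_j)=V_j+r_j$ with $\mathbf Er_j^2\le169\tau^2$. Given $\zeta$, the term $V_j$ is a multilinear polynomial in $\xi$ of degree at most $J$, and each of its monomials contains $\xi_j$.*

*(c) Let $\mathcal S=\{j(1),\dots,j(n)\}$. For $j\in\mathcal S$, there is a function $U_j$ of $\zeta$ and of the signs outside $\mathcal S$ such that $\mathbf E(V_j-\xi_jU_j)^2\le4n/M$.*

We also record the testing step. Write $f(\mathbf X)$ for the vector of values of $f$ at the first $n$ entries of $\mathbf Z$. An *error law* is a conditional distribution of $\epsilon$ given the covariates.

**Lemma 5.** *In the setting of Lemma 3, let $f\in\mathcal F$ be determined by $A$, with $\mathbf P(Lf\ge\Delta)\ge0.98$. Let $\epsilon_+$ and $\epsilon_-$ follow two error laws such that the laws of*
$$(\mathbf Z,\ f(\mathbf X)+\epsilon_+)\qquad\text{and}\qquad(\mathbf Z,\ -f(\mathbf X)+\epsilon_-)$$
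*are within $0.03$ in TV. Then every estimator has RMSE at least $\Delta/2$ for some $m\in\mathcal F$, some $P\ge P_0/4$ and one of the two error laws.*

**Proof.** Fix an estimator $T$. For one of the signs $\theta$, the event $\theta T\le0$ has probability at least $0.48$ when $m=\theta f$. Then $|T-Lm|\ge\Delta$ with probability at least $0.46$.

Replace $\mathbf Z$ by $\mathbf Z'$. By Lemma 3(b), this event occurs together with $P\ge P_0/4$ with probability at least $0.44$. Given $(P,A)$, the function $m$ is fixed and $\mathbf Z'\sim P^N$. So some admissible pair $(P,m)$ has mean squared error at least $0.44\Delta^2$. ∎

We can now prove the main result.

**Theorem 6.** *There is an absolute constant $C$ such that, with $\ell=\exp(C\sqrt{\log N})$,*
$$\ell^{-1}\,\Omega_\tau(\ell N)\ \le\ R\ \le\ (20/\eta)^{1/2}\,\Omega_\tau(\eta N/2).$$

**Proof.** The upper bound is Lemma 2. For the lower bound, apply Lemma 4 with
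$$J=\lceil\sqrt{\log N}\rceil,\qquad M=\lceil400S_0n^{1/J}\rceil.$$
Write $\mathbf v=v(\mathbf X)$. On $G_0$, part (b) gives $\mathbf v=\mathbf V+\mathbf r$ with $\mathbf E(|\mathbf r|^2\mid\mathcal I)\le169\sigma^2$.

*Step 1: conditional moments.* Let $\mathbf E_\xi$ denote expectation given $(\mathcal I,\zeta)$. Let $G$ be the event that $G_0$ holds and $\mathbf E_\xi|\mathbf r|^2\le(130\sigma)^2$. Markov's inequality gives $\mathbf P(G)\ge0.98$. Since $\mathbf E_\xi\mathbf V=0$, on $G$ we have
$$|\mathbf E_\xi\mathbf v|\le130\sigma.\tag{2}$$

Let $a\in\mathbb R^n$ be a unit vector, and put $\tilde a_j=\sum_{i\le n:\,j(i)=j}a_i$. Then $\sum_j\tilde a_j^2\le D$. Let $\hat V_j(W)$ be the coefficient of $\prod_{i\in W}\xi_i$ in $V_j$. It vanishes unless $j\in W$ and $|W|\le J$. Parseval's identity and the Cauchy–Schwarz inequality give
$$\mathbf E_\xi(a^T\mathbf V)^2=\sum_W\Big\{\sum_{j\in W}\tilde a_j\hat V_j(W)\Big\}^2\le J\sum_j\tilde a_j^2\,\mathbf E_\xi V_j^2.$$
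On $G$, each $j\in\mathcal S$ has $(\mathbf E_\xi V_j^2)^{1/2}\le6^J+130\sigma$, because $|v|\le6^J$. Adding back $\mathbf r$, we obtain on $G$
$$\mathbf E_\xi\,\mathbf v\mathbf v^T\preceq\Gamma^2\sigma^2I,\qquad\Gamma=50\cdot6^J\sqrt{JD}.\tag{3}$$

*Step 2: the errors.* Let $H_z$ be the law of $\mathbf v$ given $G$ and $\mathbf Z=z$, with mean $\bar v_z$ and covariance $\Sigma_z$. Both $G$ and $\mathbf Z$ are determined by $(\mathcal I,\zeta)$. Hence (2) and (3) give
$$|\bar v_z|\le130\sigma,\qquad\Sigma_z\preceq\Gamma^2\sigma^2I$$
for almost every $z$ under the law of $\mathbf Z$ given $G$. Wherever these bounds fail, redefine $H_z$ as the point mass at zero.

Put $\delta=1/(100\Gamma)$, so that $\delta v\in\mathcal F$. Given covariates $z$, draw $\mathbf v'\sim H_z$ and $\mathbf g\sim N(0,I)$, independently of each other and of everything else. For $\theta=\pm1$, set
$$\epsilon_\theta=-\theta\delta(\mathbf v'-\bar v_z)+(\sigma^2I-\delta^2\Sigma_z)^{1/2}\mathbf g.$$
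Both error laws satisfy (A3) exactly.

*Step 3: comparison.* When $m=\theta\delta v$, the response vector is
$$\theta\delta(\mathbf v-\mathbf v')+\theta\delta\bar v_z+(\sigma^2I-\delta^2\Sigma_z)^{1/2}\mathbf g.$$
Given $G$ and $\mathbf Z=z$, the vectors $\mathbf v$ and $\mathbf v'$ are independent with the same law. So the law of the first term does not depend on $\theta$.

The two values of the second term differ by at most $260\delta\sigma<0.009\sigma$ in norm. The third term has covariance at least $0.99\sigma^2I$. The two conditional laws are therefore within $0.01$ in TV, and the unconditional laws are within $0.03$.

Lemmas 4(a) and 5 now give $R\ge\delta\mu_M/8$. Both $200/\delta$ and $10^3(M/N)\log N$ are at most $\exp(C\sqrt{\log N})$. Lemma 1 completes the proof. ∎

Theorem 6 has three consequences, each up to the factors $\ell=N^{o(1)}$.

1. **Labels matter only through their total precision.** The bounds depend on $(n,k,\sigma)$ only through $\sigma^2/n$ and $n+k$. So $n$ labelled and $k$ unlabelled points are worth as much as $n+k$ labelled points with error variance $\sigma^2(n+k)/n$.

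2. **Conditioning on the covariates loses nothing.** For $k=0$, $\omega(\mathbf Z)$ is of the order of the fixed-design minimax RMSE (Donoho, 1994). The gain in rate found by Robins and Ritov is thus unavailable, for every class and functional, when only (A2) is known.

3. **One estimator suffices.** With $n$ labels and $2\ell N/\eta$ pooled covariates, $\hat L$ has RMSE at most $(20/\eta)^{1/2}\ell$ times that of the best estimator with $n$ labels and $N$ pooled covariates.

### 2.4 Normal errors

The errors used above are uncorrelated but may be dependent. We now take them to be independent $N(0,\sigma^2)$ variables, independent of $\mathbf Z$. Write $R_{\rm nor}\le R$ for the corresponding minimax RMSE.

**Theorem 7.** *Assume (A1), (A2) and independent normal errors.*

*(a) Let $T$ be a polynomial of degree at most $p\ge1$ in the responses, with coefficients that are arbitrary measurable functions of $\mathbf Z$. Its maximum RMSE is at least $R/\sqrt{1+p^2}$.*

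*(b) $R_{\rm nor}\ge\ell^{-1}\Omega_\tau(\ell(N+n^2))$. In particular, Theorem 6 holds for $R_{\rm nor}$ when $k\ge n^2$.*

Part (a) with $p=1$ covers kernel, local polynomial, series and graph Laplacian smoothers whose tuning depends only on the covariates. It also covers any linear mixture of their pseudo-labelled iterates.

**Proof.** (a) Let $r$ be the maximum RMSE of $T$, and put $w_i(z)=\sigma^{-2}\mathbf E\{T(z,\epsilon)\epsilon_i\}$. Bessel's inequality and the risk bound at $m=0$ give $\sigma^2\mathbf E|w(\mathbf Z)|^2\le r^2$.

For fixed $(P,m)$, the map
$$t\mapsto\mathbf E\{T(\mathbf Z,tm(\mathbf X)+\epsilon)\mid\mathbf Z\}-tLm$$
is a polynomial of degree at most $p$ with values in $L_2(P^N)$. Its norm is at most $r$ on $[-1,1]$. By Gaussian integration by parts, its derivative at zero is $\sum_iw_im(x_i)-Lm$.

Bernstein's inequality states that $|q'(0)|\le p\max_{[-1,1]}|q|$ for real polynomials $q$ of degree at most $p$. Applied to inner products with unit vectors, it bounds the norm of this derivative by $pr$. So the estimator $\sum_iw_iy_i$ has mean squared error at most $(p^2+1)r^2$ under every error law satisfying (A3).

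(b) Keep $J$ and $\delta$ as in the proof of Theorem 6, and increase $M$ to $n^2$ if it is smaller. On $G_0$, let $\mathbf V'=(\xi_{j(i)}U_{j(i)})_{i\le n}$. Parts (b) and (c) of Lemma 4 give
$$\mathbf E(|\mathbf v-\mathbf V'|^2\mid\mathcal I)\le(15\sigma)^2.$$
Reversing the signs in $\mathcal S$ negates $\mathbf V'$ and leaves $\mathbf Z$ unchanged. So the two pairs $(\mathbf Z,\pm\delta\mathbf V'+\epsilon)$ have the same law given $G_0$.

Normal laws with covariance $\sigma^2I$ and means $a,a'$ are within $|a-a'|/(2\sigma)$ in TV. Hence the laws of $(\mathbf Z,\pm\delta\mathbf v+\epsilon)$ are within $15\delta+0.01<0.03$. Apply Lemmas 4(a), 5 and 1. ∎

### 2.5 Confidence intervals

We keep independent normal errors. Call an interval *honest* if it covers $Lm$ with probability at least $1-\alpha$ for every $m\in\mathcal F$ and every $P$, whether or not (A2) holds. Let $W_\alpha$ be the infimum, over honest intervals, of the maximum expected length under (A1) and (A2).

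**Theorem 8.** *For $0<\alpha\le1/4$ and all $n,k$,*
$$c\,\Omega_\tau(CN\log^3N)\ \le\ W_\alpha\ \le\ \{80/(\alpha\eta)\}^{1/2}\,\Omega_\tau(\eta N/2).$$
*The lower bound holds even if length is evaluated only at $m=0$.*

The proof uses the two-point argument of Low (1997). Comparison with a resampled discrete design also appears in Barber (2020).

**Proof.** By Lemma 2 and Markov's inequality, $\hat L\pm(2/\alpha)^{1/2}\omega(\mathbf Z)$ is honest and satisfies the upper bound.

For the lower bound, take $M=S_0$. Appendix C.1 gives a function $f_\zeta\in\mathcal F$ with $\mathbf Ef_\zeta(\zeta_j)^2\le\tau^2$ for $j\le M$, and with $Lf_\zeta=\mu_M/2$ with probability at least $0.99$. Put $m=f_\zeta/100$, and let $\mathcal C$ be honest.

By honesty at $(Q,m)$ and Lemma 3(c), the interval $\mathcal C(\mathbf Z,m(\mathbf X)+\epsilon)$ contains $\mu_M/200$ with probability at least $0.98-\alpha$. On $G_0$ we have $\mathbf E(|m(\mathbf X)|\mid\mathcal I)\le\sigma/100$. So deleting $m(\mathbf X)$ from the responses changes this probability by at most $0.02$. Replacing $\mathbf Z$ by $\mathbf Z'$ changes it by at most a further $0.01$.

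By honesty at $(P,0)$, the interval $\mathcal C(\mathbf Z',\epsilon)$ also contains $0$ with probability at least $1-\alpha$. Thus, with probability at least $0.94-2\alpha\ge0.44$, its length is at least $\mu_M/200$ and $P\ge P_0/4$. Condition on $P$ and apply Lemma 1. ∎

Wang and Lee find that estimation and coverage call for different bandwidths. When coverage is required to be at least nominal, Theorems 6 and 8 show that one set of weights serves both purposes.

## 3 Application to Hölder Classes

Let $P_0$ be uniform on $[0,1]^d$, and let $\mathcal F$ be the unit Hölder ball of order $s$. That is, all derivatives of order less than $s$ are bounded by one, and those of order $\lceil s\rceil-1$ are Hölder with exponent $s-\lceil s\rceil+1$ and constant one. Write $x=(x',x'')$, where $x'$ has $d_1\in\{0,\dots,d\}$ coordinates. Consider the partial mean
$$Lm=\int m(x_0',x'')\,dx'',\qquad x_0'=(1/2,\dots,1/2).$$
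For $d_1=d$ this is the value of $m$ at a point. Constants in this section may depend on $s$ and $d$.

**Lemma 9.** *For $M\ge2$,*
$$c\{\tau^{2s/(2s+d_1)}+M^{-s/d}\}\le\Omega_\tau(M)\le C\{\tau^{2s/(2s+d_1)}+(M^{-1}\log M)^{s/d}\}.$$

The proof is in Appendix D. For fixed $\sigma$ and $\eta$, Theorem 6 gives
$$R=N^{o(1)}\big\{n^{-s/(2s+d_1)}+(n+k)^{-s/d}\big\}.\tag{4}$$
Appendix D also proves (4) for $R_{\rm nor}$, for every $k$. There are two cases.

1. If $d\le2s+d_1$, unlabelled data do not change the exponent. This includes estimation at a point. The best rate of Wang and Lee, $n^{-4/(d+8)}$, is the supervised minimax rate for $s=4$ (Stone, 1980), so their gain comes from using more derivatives.

2. If $d>2s+d_1$, unlabelled data improve the minimax exponent, although $m$ and $P$ are unrelated. The improvement begins when $k$ exceeds $n$ and saturates at $k=n^{d/(2s+d_1)+o(1)}$.

## 4 Conclusion

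For linear functionals over convex classes, the value of unlabelled data is the amount by which further covariates reduce the empirical modulus of continuity. Finding a semi-supervised minimax rate therefore reduces to a question about functions that are small on a random set of points.

Two matters remain open. Under independent normal errors with $k<n^2$, we have not proved a matching lower bound for arbitrary non-polynomial estimators over a general class. We also do not know whether $\ell$ can be replaced by a power of $\log N$.

The absence of an upper bound in (A2) is essential at this generality. Let $P_0$ be uniform on a finite set of at least $4nM$ points, and let $Lf=\int f\,dP_0$. Take $\mathcal F$ to consist of the functions bounded by one with $\int|f-Lf|\,dP_0\le1/n$. The indicator of the unsampled points shows that $\Omega_\tau(M)\ge3/4$. Yet the mean of the responses has RMSE $O(\tau)$ whenever $P\le2P_0$.

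## Appendix A. Extrapolation

**Lemma 10.** *Let $J\ge1$ and $t_*\notin[a,b]$. There are $t_0,\dots,t_J\in[a,b]$ and real numbers $c_0,\dots,c_J$ such that $\sum_ic_ip(t_i)=p(t_*)$ for every polynomial $p$ of degree at most $J$, and*
$$\sum_i|c_i|=T_J\big(|2t_*-a-b|/(b-a)\big),$$
*where $T_J$ is the Chebyshev polynomial.*

**Proof.** Use Lagrange interpolation at the $J+1$ extremal points of the Chebyshev polynomial of $[a,b]$. The Lagrange coefficients at $t_*$ alternate in sign, as do the values $\pm1$ of that polynomial. Applying the interpolation formula to it gives the stated sum. ∎

## Appendix B. Proof of Lemma 3

The moment matching below is the device used for support-size estimation by Wu and Yang (2019).

### B.1 Two mixing distributions

Put $\kappa=10^3N$. Let $D$ be the least positive integer with $\kappa\sum_{u>D}2^u/u!\le10^{-3}$, so that $D\le C\log N$.

Apply Lemma 10 with degree $D$, interval $[(4D)^{-2},1]$ and $t_*=0$. Then $\sum_ic_i=1$ and
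$$\sum_i|c_i|=\cosh\{2D\,\mathrm{artanh}(1/(4D))\}\le1.2.$$
So the positive parts have sum $c_+\le1.1$. The probability measures
$$\pi=c_+^{-1}\sum_ic_i^+\delta_{t_i},\qquad\pi'=c_+^{-1}\Big(\delta_0+\sum_ic_i^-\delta_{t_i}\Big)$$
have the same first $D$ moments. Moreover, $\pi$ is supported on $[(4D)^{-2},1]$ and $\pi'(\{0\})\ge0.9$.

For $\rho\in\{\pi,\pi'\}$, take a Poisson process of pairs $(\zeta,\lambda)\in\mathcal X\times(0,1]$ with intensity $\kappa P_0(d\zeta)\lambda^{-1}\rho(d\lambda)$. Form the random measure
$$\Lambda_\rho=\kappa\rho(\{0\})P_0+\sum\lambda\,\delta_\zeta.$$
Its total mass has mean $\kappa$ and variance at most $\kappa$. A Poisson sample from $\Lambda_\rho$ contains a Poisson$(\lambda)$ number of copies of each site, together with a Poisson process of intensity $\kappa\rho(\{0\})P_0$.

By the marking theorem, the sites that contribute exactly $r$ copies form independent Poisson processes for $r=1,2,\dots$. Count the points from the first term of $\Lambda_\rho$ with $r=1$. The intensities are then $a_r(\rho)P_0$, where
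$$a_r(\rho)=\kappa\int e^{-\lambda}\frac{\lambda^{r-1}}{r!}\,\rho(d\lambda).$$
Expand the exponential and use the matched moments. The two Poisson samples can be coupled to agree except with probability
$$\sum_{r\ge1}|a_r(\pi)-a_r(\pi')|\le\kappa\sum_{i+r>D+1}\frac1{i!\,r!}\le10^{-3}.\tag{5}$$

### B.2 The designs

Let $\Lambda_1,\Lambda_2$ be independent copies of $\Lambda_\pi$, and let $\Lambda'$ be an independent copy of $\Lambda_{\pi'}$. List the $S$ sites of $\Lambda_1+\Lambda_2$ in random order. Put $\xi_j=1$ for sites of $\Lambda_1$ and $\xi_j=-1$ for the others. Extend $\zeta$ and $\xi$ to infinite sequences by independent draws.

Draw a Poisson sample from $\Lambda_1+\Lambda_2$ and order it at random. Let $j(i)$ be the index of the site that produced its $i$th point. If the sample has fewer than $N$ points, set every $j(i)=S+1$. Because the intensity is a product measure, $\mathcal I$, $\zeta$ and $\xi$ are independent and have the required laws.

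*Part (a).* The sample size has mean $2\kappa$ and variance at most $4\kappa$. It is below $N$ with probability at most $4/\kappa\le0.002$. Also $\mathbf ES\le32\kappa D^2$, so $S$ exceeds $S_0=10^4\kappa D^2$ with probability at most $0.004$. Finally, the expected number of sites with more than $D$ copies is at most $2\kappa\sum_{r>D}1/r!\le0.002$.

*Part (c).* Let $Q$ be $\Lambda_1+\Lambda_2$ normalised, or $P_0$ if that measure vanishes. Given its size, a randomly ordered Poisson sample consists of independent draws from the normalised intensity. Take $\mathbf Z''=\mathbf Z$, unless the sample is too short, in which case draw $\mathbf Z''$ afresh from $Q^N$.

*Part (b).* Let $P$ be $\Lambda_1+\Lambda'$ normalised, and obtain $\mathbf Z'$ from its Poisson sample in the same way. The total mass is at most $3\kappa$ except with probability $2/\kappa$, and in that case $P\ge0.3P_0$.

Use the same sample from $\Lambda_1$ in both experiments. Couple the samples from $\Lambda_2$ and $\Lambda'$ by (5), independently of $\Lambda_1$ and its sample. Then $(A,\mathbf Z)=(A,\mathbf Z')$ except with probability $0.003$. ∎

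## Appendix C. Proof of Lemma 4

### C.1 An extremal function

Write $\mu=\mu_M$, and fix a dense sequence $(f^{(r)})$ in $\mathcal F$. For $z\in\mathcal X^M$,
$$\omega(z)=\sup_r\ Lf^{(r)}/\max\{1,\|f^{(r)}\|_z/\tau\}.$$
If $\omega(z)\ge\mu$, take the first $r$ for which this ratio is at least $\mu/2$, and put $f_z=\mu f^{(r)}/(2Lf^{(r)})$. Otherwise put $f_z=0$. Then $f_z\in\mathcal F$ is measurable and symmetric in $z$, and $\|f_z\|_z\le\tau$.

Write $f_\zeta$ for this function at $z=(\zeta_1,\dots,\zeta_M)$. By symmetry and the definition of $\mu$,
$$\mathbf Ef_\zeta(\zeta_j)^2\le\tau^2\ \ (j\le M),\qquad Lf_\zeta\in\{0,\mu/2\},\qquad\mathbf P(Lf_\zeta=\mu/2)\ge0.99.\tag{6}$$

### C.2 Inverse thinning

Write $[M]=\{1,\dots,M\}$. For $B\subset[M]$, define
$$g_B=\mathbf E(f_\zeta\mid\zeta_j,\ j\in B)\in\mathcal F,\qquad\varphi_B=\sum_{W\subset B}(-1)^{|B\setminus W|}g_W.$$
The $\varphi_B$ are the Hoeffding components of $f_\zeta$, and $g_B=\sum_{W\subset B}\varphi_W$.

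Apply Lemma 10 on $[0,1]$ with $t_*=2$, and put $\gamma_l=\sum_ic_it_i^l$. Since $\sum_i|c_i|=T_J(3)\le6^J$, we have
$$\gamma_l=2^l\quad(l\le J),\qquad|\gamma_l|\le6^l\quad(l\ge0).$$
On $G_0$, let $\mathcal A=\{j\le S:\xi_j=1\}$ and set
$$v=\sum_{B\subset\mathcal A}\gamma_{|B|}\varphi_B.$$
The factor $2^{|B|}$ offsets the probability $2^{-|B|}$ that $B\subset\mathcal A$. Approximate inversion of random deletion is also used in population recovery (Moitra and Saks, 2013).

By symmetry, $v$ depends only on the multiset $A$. We use the same formula for any $A$ with at most $M$ elements, and put $v=0$ for larger $A$.

For $t\in[0,1]$, the sum $\sum_{B\subset\mathcal A}t^{|B|}\varphi_B$ is the average of $g_W$ when $W$ retains each element of $\mathcal A$ independently with probability $t$. It therefore lies in $\mathcal F$. Convexity and symmetry of $\mathcal F$ give $v\in6^J\mathcal F$.

### C.3 Moment bounds

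Put $q=S_0/M\le n^{-1/J}/400$. Let $h$ be a square integrable symmetric function of $M'$ independent and identically distributed variables, with Hoeffding components $h_B$. Let $\mathcal T$ be a set of at most $qM'$ indices, and let $|a_B|\le\bar a_{|B|}$. Then
$$\mathbf E\Big(\sum_{B\subset\mathcal T}a_Bh_B\Big)^2\le\max_l(\bar a_l^2q^l)\,\mathbf Eh^2.\tag{7}$$
Indeed, the components are orthogonal, those of equal order have equal norms, and at most a fraction $q^l$ of the sets of size $l$ lie in $\mathcal T$. We apply (7) conditionally on $(\mathcal I,\xi)$.

*Part (a).* By (6), $\mathbf ELv=\mathbf ELf_\zeta\ge0.495\mu$. Applying (7) to the centred variable $Lf_\zeta-\mathbf ELf_\zeta$ gives
$$\mathbf{Var}(Lv)\le36q\,\mathbf{Var}(Lf_\zeta)\le0.09\mu^2/400.$$
Chebyshev's inequality proves (a).

*Part (b).* Fix $j\le S$. For $B\not\ni j$, put
$$\alpha_B=(\varphi_B+\varphi_{B\cup\{j\}})(\zeta_j),\qquad\beta_B=\varphi_B(\zeta_j).$$
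Given $\zeta_j$, these are the Hoeffding components, in the other $M-1$ sites, of $f_\zeta(\zeta_j)$ and $g_{[M]\setminus\{j\}}(\zeta_j)$ respectively. The first of these variables has second moment at most $\tau^2$ by (6). The second is bounded by one. Since $(S-1)/(M-1)\le q$, inequality (7) applies to both, conditionally on $\zeta_j$.

Let $b_j=(1+\xi_j)/2$. Separating the sets that contain $j$ gives
$$v(\zeta_j)=\sum_{B\subset\mathcal A\setminus\{j\}}(\gamma_{|B|}-b_j\gamma_{|B|+1})\beta_B+b_j\sum_{B\subset\mathcal A\setminus\{j\}}\gamma_{|B|+1}\alpha_B.\tag{8}$$
For $l<J$ we have $\gamma_l-b_j\gamma_{l+1}=-\xi_j2^l$. Define
$$V_j=-\xi_j\sum_{B\subset[S]\setminus\{j\},\ |B|<J}\ \beta_B\prod_{i\in B}(1+\xi_i).$$
This is the part of the first sum in (8) with $|B|<J$, and it has the required polynomial form.

By (7), the rest of the first sum has second moment at most $49(36q)^J\le49/n\le49\tau^2$. The second sum has second moment at most $36\tau^2$. Hence $\mathbf Er_j^2\le(7+6)^2\tau^2$.

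*Part (c).* Let $\xi_jU_j$ collect the terms of $V_j$ with $B\cap\mathcal S=\emptyset$. Among the subsets of $[M]\setminus\{j\}$ of size $l$, the fraction that lie in $[S]$ and meet $\mathcal S$ is at most $l(n/M)q^{l-1}$. The argument for (7) gives
$$\mathbf E(V_j-\xi_jU_j)^2\le\max_{l\ge1}\ 4^l\,l\,(n/M)\,q^{l-1}=4n/M.\qquad∎$$

## Appendix D. Hölder Classes

### D.1 Proof of Lemma 9

Put $h=\tau^{2/(2s+d_1)}$.

*Lower bound.* Take a smooth bump $f$ in the variable $x'$, centred at $x_0'$, with width $h$ and height $ch^s$. For small $c$ it lies in $\mathcal F$ and has $\mathbf E\|f\|_z^2\le\tau^2/2$. So $\omega(z)\ge ch^s$ with probability at least $1/2$.

Next, divide $[0,1]^d$ into $K^d$ equal cubes, where $K$ is the least odd integer with $K^d\ge2M$. Let $\psi_E$ be a smooth nonnegative bump of height $cK^{-s}$, centred and supported in the cube $E$. The sum of the bumps over the empty cubes lies in $\mathcal F$ and vanishes on $z$.

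Call a cube *central* if it meets $\{x'=x_0'\}$. Each of the $K^{d-d_1}$ central cubes is empty with probability at least $1/2$, and has $L\psi_E\ge cK^{-s-(d-d_1)}$. Thus $\mathbf E\,\omega(z)\ge cM^{-s/d}$.

*Upper bound.* We may assume that $M$ is large. Divide $[0,1]^d$ into cubes of side $\rho\asymp(M^{-1}\log M)^{1/d}$, and divide each cube into a fixed number of equal subcubes. By equivalence of norms on polynomials, this number can be chosen so that every polynomial of degree less than $s$ has absolute value at least half its maximum over the cube throughout some subcube.

If the constant in $\rho$ is large enough, every subcube contains at least half its expected number of points, except with probability $M^{-2s/d}$. Taylor's theorem then gives, for every $f\in\mathcal F$ and every cube $E$,
$$\sup_E|f|\le C(e_E+\rho^s),\qquad e_E^2=(M\rho^d)^{-1}\sum_{z_i\in E}f(z_i)^2.$$
The step function with values $e_E$ has $L_2$ norm $\|f\|_z$.

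Let $K_h$ be a bounded kernel in $x'$, supported on a cube of side $h$, that reproduces polynomials of degree less than $s$. Take $K_h=1$ if $d_1=0$. For $\|f\|_z\le\tau$,
$$|Lf|\le Ch^s+\int|K_h(x'-x_0')|\,|f(x)|\,dx\le C(h^s+h^{-d_1/2}\tau+\rho^s).$$
Since $h^{-d_1/2}\tau=h^s$, the result follows. ∎

### D.2 Normal errors

In the setting of Lemma 3, let $K$ be the least odd integer with $K^d\ge400S_0$. Put $f=\sum_E(-1)^{A(E)}\psi_E$, where $A(E)$ counts the elements of $A$ in $E$.

Given $(\mathcal I,\zeta)$, the cubes that contain one of the first $S$ sites receive independent fair signs. So $f(\mathbf X)$ is conditionally symmetric on $G_0$. Given $G_0$, Markov's inequality shows that at most a quarter of the central cubes contain such a site, with probability at least $0.99$. In that case $Lf\ge cK^{-s}$. Lemma 5 gives $R_{\rm nor}\ge c(N\log^2N)^{-s/d}$.

Testing the first bump of D.1 against zero under $P=P_0$ gives $R_{\rm nor}\ge ch^s$. Together with $R_{\rm nor}\le R$, this proves (4) for independent normal errors.

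## References

T. B. Armstrong and M. Kolesár. Optimal inference in a class of regression models. *Econometrica*, 86:655–683, 2018.

P. M. Aronow and P. Lopatto. Nearly-minimax variance estimation under rough random design. arXiv:2607.13170, 2026.

R. F. Barber. Is distribution-free inference possible for binary regression? *Electronic Journal of Statistics*, 14:3487–3524, 2020.

L. D. Brown. An ancillarity paradox which appears in multiple linear regression. *Annals of Statistics*, 18:471–493, 1990.

D. L. Donoho. Statistical estimation and optimal recovery. *Annals of Statistics*, 22:238–270, 1994.

D. L. Donoho and R. C. Liu. Geometrizing rates of convergence, II. *Annals of Statistics*, 19:633–667, 1991.

S. Dughmi and A. F. Pour. Relatively smart II: Tractable or semi-supervised instance-optimal learning. arXiv:2609.10886, 2026.

C. Göpfert, S. Ben-David, O. Bousquet, S. Gelly, I. Tolstikhin and R. Urner. When can unlabeled data improve the learning rate? In *Conference on Learning Theory*, 2019.

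D. A. Hirshberg and S. Wager. Augmented minimax linear estimation. *Annals of Statistics*, 49:3206–3227, 2021.

D. G. Horvitz and D. J. Thompson. A generalization of sampling without replacement from a finite universe. *Journal of the American Statistical Association*, 47:663–685, 1952.

Y. Hou and Z. Li. Minimax rates for pointwise CATE estimation: the role of design smoothness. arXiv:2610.18623, 2026.

J. Jin and V. Syrgkanis. Sharp structure-agnostic lower bounds for general linear functional estimation. arXiv:2512.17341, 2025.

E. H. Kennedy, S. Balakrishnan, J. M. Robins and L. Wasserman. Minimax rates for heterogeneous causal effect estimation. *Annals of Statistics*, 52:793–816, 2024.

M. G. Low. On nonparametric confidence intervals. *Annals of Statistics*, 25:2547–2554, 1997.

A. Moitra and M. Saks. A polynomial time algorithm for lossy population recovery. In *Foundations of Computer Science*, 2013.

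R. Pathak, M. J. Wainwright and L. Xiao. Noisy recovery from random linear observations: Sharp minimax rates under elliptical constraints. *Annals of Statistics*, 52, 2024.

J. M. Robins and Y. Ritov. Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine*, 16:285–319, 1997.

J. Robins, E. Tchetgen Tchetgen, L. Li and A. van der Vaart. Semiparametric minimax rates. *Electronic Journal of Statistics*, 3:1305–1321, 2009.

A. Singh, R. Nowak and X. Zhu. Unlabeled data: Now it helps, now it doesn't. In *Advances in Neural Information Processing Systems*, volume 21, 2008.

C. J. Stone. Optimal rates of convergence for nonparametric estimators. *Annals of Statistics*, 8:1348–1360, 1980.

J. Wang and S. Lee. Semi-supervised learning based on kernel regression. Manuscript, The University of Hong Kong.

L. Wasserman and J. Lafferty. Statistical analysis of semi-supervised regression. In *Advances in Neural Information Processing Systems*, volume 20, 2007.

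Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics*, 47:857–883, 2019.
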